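\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bs}{\mathbf s}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Identifiability of the Torus-to-Torus Regression Model from Finite Designs: Exact Thresholds and Sharp Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biswas and Banerjee proved that the seven real parameters of their torus-to-torus regression model are determined by the regression curve on the whole torus. We find exactly how many covariate points are needed, and how stable the recovery is. No set of four points identifies the model, and an explicit set of five does. Almost every set of five points fails, and almost every set of six succeeds. When the interaction parameter is restricted to $[-H,H]$, the stability constant of the best fixed $n$-point design, $n\ge5$, has exact order $H^{-1/(n-4)}$. For almost every design with $n\ge6$ it is $H^{-2/(n-5)+o(1)}$. The sharpness of the last exponent is proved by counting tangencies in a five-parameter family of curves.
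\end{abstract}

\section{Introduction}

Wind and wave directions are recorded as pairs of angles, that is, as points of a torus. \citet{BB} proposed a model that regresses one such pair on another. Let $\Omega$ be the unit circle. Write a covariate as $(z,w)=(e^{ix},e^{iy})$ with $x,y\in[0,2\pi)$, and put $z^\eta=e^{i\eta x}$. Their regression curve is
\begin{equation}\label{model}
(f_1,f_2)=\left(\beta_0\frac{z^\eta+w\beta_1}{w+\overline{\beta_1}z^\eta},\ \gamma_0\frac{w+z^\eta\gamma_1}{z^\eta+\overline{\gamma_1}w}\right).
\end{equation}
The interaction parameter $\eta$ lies in $\R\setminus\{0,1\}$, and $m=(\beta_0,\beta_1,\gamma_0,\gamma_1)$ lies in
\[
\mathcal M=\{m\in\mathbb C^4:\ |\beta_0|=|\gamma_0|=1,\ |\beta_1|\ne1,\ |\gamma_1|\neq1\}.
\]
Their identifiability theorem states that two parameters $\bxi=(\eta,m)$ and $\bxi'=(\eta',m')$ are equal if their curves agree at every point of $\Omega^2$.

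\medskip\noindent
\textbf{Challenges with Finite Designs:} A data set involves only finitely many covariate points. The parameter $\eta$ acts as a frequency and is unbounded, so distant values of $\eta$ can give the same responses at these points once $m$ is adjusted. Counting equations does not detect this aliasing. Four points give eight equations for seven unknowns, yet we show that they never suffice.

\medskip\noindent
\textbf{Motivation:} Responses carry angular errors, so one also needs to know how far apart the responses of distinct parameters must be. We measure this by a stability constant $\kappa_D(H)$, the best lower Lipschitz constant of the map from parameters to responses on a design $D$ when $|\eta|\le H$ (Definition~\ref{def}).

\medskip\noindent
\textbf{Our Contributions:}
\begin{itemize}
\item We replace the whole torus in the identifiability theorem by five explicit points, and prove that five is the minimum (Theorem~\ref{thm:best}).
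\item We prove that the minimum for a random design is six (Theorems~\ref{thm:five} and~\ref{thm:random}).
\item We determine the decay exponent of $\kappa_D(H)$ for every design size, both for the best design and for almost every design.
\end{itemize}
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Best fixed design & Almost every design\\
\midrule
$n\le4$ & not identifying & not identifying\\
$n=5$ & $\kappa_D(H)\asymp H^{-1}$ & not identifying\\
$n\ge6$ & $\kappa_D(H)\asymp H^{-1/(n-4)}$ & $\kappa_D(H)=H^{-2/(n-5)+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:geo} develops the geometry used in the proofs, and Section~\ref{sec:lit} compares the results with earlier work. Chosen designs are treated in Section~\ref{sec:best} and random designs in Section~\ref{sec:random}. Section~\ref{sec:end} concludes.

\section{Geometry of the Regression Curve}\label{sec:geo}

We write $\|u\|$ for the distance from $u$ to $2\pi\Z$, and $|\cdot|$ for the maximum norm. The notation $f\lesssim g$ means $f\le Cg$ with $C$ independent of $H$ and of the variables being estimated, and $f\asymp g$ means $f\lesssim g\lesssim f$.

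A \emph{design} is a list $D=((x_j,y_j))_{j\le n}\in[0,2\pi)^{2n}$, and ``almost every'' refers to Lebesgue measure. Let $F_D(\bxi)\in\Omega^{2n}$ list the values of \eqref{model} at these points. The design is \emph{identifying} if $F_D$ is injective on $(\R\setminus\{0,1\})\times\mathcal M$.

\begin{definition}\label{def}
A \emph{window} is a compact set $\mathcal C\subset\mathcal M$ with nonempty interior in $\mathcal M$. Let $\Theta(H,\mathcal C)$ be the set of parameters with $|\eta|\le H$ and $m\in\mathcal C$. The \emph{stability constant} is
\[
\kappa_D(H)=\kappa_D(H;\mathcal C)=\inf_{\bxi\ne\bxi'\in\Theta(H,\mathcal C)}\frac{|F_D(\bxi)-F_D(\bxi')|}{\min(1,|\eta-\eta'|)+|m-m'|}.
\]
\end{definition}

The minimum in the denominator is there because $F_D$ is bounded. Any two parameters lie in some $\Theta(H,\mathcal C)$. Hence $D$ is identifying if all of its stability constants are positive.

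\subsection{Reduction to a Single Index}

The M\"obius maps that preserve $\Omega$ form a three-dimensional Lie group $\mathcal G$. Its elements are
\[
N_{A,B}(t)=\frac{At+B}{\bar Bt+\bar A},\qquad |A|\neq|B|,
\]
where $(A,B)$ is unique up to a nonzero real factor. With $t=e^{i(\eta x-y)}$, the curve \eqref{model} is
\[
f_1=M_1(t)=\beta_0\frac{t+\beta_1}{1+\overline{\beta_1}t},\qquad f_2=M_2(t)=\gamma_0\frac{1+\gamma_1t}{t+\overline{\gamma_1}}.
\]
This identifies $\mathcal M$ smoothly with an open subset of $\mathcal G\times\mathcal G$, and we write $m=(M_1,M_2)$. On a window, the maps $M_i^{\pm1}$ are uniformly Lipschitz on $\Omega$. If $m_0=(M_1,M_2)$ is an interior point of $\mathcal C$, then $m_0\circ N=(M_1\circ N,M_2\circ N)$ lies in $\mathcal C$ for all $N\in\mathcal G$ near the identity.

To compare two values of $\eta$, write them as $\nu\pm h$. Put $\alpha=\nu x-y$, so that the two indices are $t_\pm=e^{i(\alpha\pm hx)}$. Clearing the denominator gives
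\begin{equation}\label{identity}
|N_{A,B}(t_+)-t_-|=\frac{2\,|\Im(Ae^{ihx}+Be^{-i\alpha})|}{|\bar Bt_++\bar A|}.
\end{equation}

\subsection{Aliasing Curves}

For $r>1$ and $u\in(0,\arcsin(1/r))$ modulo $2\pi$, put $\Phi(u,r)=-\arcsin(r\sin u)$. For $a=(\nu,\phi,h,\theta,r)$ define the \emph{aliasing curve}
\[
Y_a(x)=\nu x+\phi+\Phi(hx+\theta,r)
\]
at those $x$ for which the right side makes sense.

\begin{lemma}\label{lem:alias}
For each window $\mathcal C$ there are an integer $r^0\ge4$ and $\rho_0>0$ with the following property. If $|r-r^0|\le\rho_0$, $|\theta|\le\rho_0$, and $\|y_j-Y_a(x_j)\|\le\delta$ for all $j$, then there are $m_\pm\in\mathcal C$ with
\[
|F_D(\nu+h,m_+)-F_D(\nu-h,m_-)|\lesssim\delta .
\]
\end{lemma}
\begin{proof}
Take $A=re^{i\theta}$, $B=e^{-i\phi}$ and $N=N_{A,B}$. As $r\to\infty$ and $\theta\to0$, the map $N$ tends to the identity, uniformly in $\phi$. So we may take $m_-=m_0$ and $m_+=m_0\circ N$, with $m_0$ interior to $\mathcal C$. The imaginary part in \eqref{identity} is $r\sin(hx+\theta)-\sin(\nu x+\phi-y)$, which vanishes at $y=Y_a(x)$. Hence $|N(t_+)-t_-|\le2\delta/(r-1)$ at each design point.
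\end{proof}

Let $p=\Phi_u$ and $q=\Phi_r$. Differentiation gives
\begin{equation}\label{pq}
p^2-r^2(r^2-1)q^2=r^2,\qquad \Phi_{uu}=-(p^2-1)\sqrt{\frac{p^2-r^2}{r^2-1}}<0,
\end{equation}
and $\nabla_aY_a(x)=(x,1,xp,p,q)$. Given a scale $H$, call $\bs(a)=(\lambda,\mu,r)=(\nu/H,h/H,r)$ the \emph{slow part} of $a$. The rescaled slope of the curve is $P=Y_a'/H=\lambda+\mu p$. By \eqref{pq}, the rescaled second derivative is a function of $P$ and $\bs$ alone:
\begin{equation}\label{Gamma}
\frac{Y_a''}{H^2}=\Gamma(P;\bs):=-\mu^2(p^2-1)\sqrt{\frac{p^2-r^2}{r^2-1}},\qquad p=\frac{P-\lambda}{\mu}.
\end{equation}

\begin{lemma}\label{lem:nondeg}
Let $x_1^0,\dots,x_n^0$ be distinct, let $r^0>1$, and put $\bs^0=(\frac12,\frac14,r^0)$. There are $u_1^0,\dots,u_n^0\in(0,\arcsin(1/r^0))$ such that, with $p_j,q_j$ evaluated at $(u_j^0,r^0)$:
\begin{enumerate}
\item[(i)] any five of the vectors $V_j=(x_j^0,1,x_j^0p_j,p_j,q_j)$ are linearly independent;
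\item[(ii)] any three of the vectors $L_j=\nabla_{\bs}\Gamma(\frac12+\frac14p_j;\bs^0)$ are linearly independent.
\end{enumerate}
\end{lemma}
\begin{proof}
The determinants in question are analytic in $(u_j^0)_j$, so it suffices to show that none vanishes identically.

A determinant in (i) is an affine function of each pair $(p_j,q_j)$. By \eqref{pq} this pair runs over an arc of a hyperbola, which lies in no line. If the determinant vanished identically, it would therefore vanish for all choices of $(p_j,q_j)\in\R^2$. But $(p_j,q_j)=((x_j^0)^2,(x_j^0)^4)$ gives a nonzero Vandermonde determinant.

For (ii), put $g(p)=2p/(p^2-1)+p/(p^2-r^2)$. Then
\[
\nabla_{\bs}\log|\Gamma|=\left(-\frac{g(p)}{\mu},\ \frac{2-p\,g(p)}{\mu},\ -\frac{r}{p^2-r^2}-\frac r{r^2-1}\right).
\]
The entries are nonzero rational functions of $p$. The first is odd and the other two are even. The second has a pole at $p=1$ and the third does not. So the three functions are linearly independent on every interval, which gives (ii).
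\end{proof}

\section{Identifiability Results in the Literature}\label{sec:lit}

\textbf{M\"obius regression:} M\"obius links for a single circular covariate were used by \citet{DM} and \citet{KSS}, and for several covariates by \citet{JB}. For a single covariate, three points determine the link, because a M\"obius map is determined by three of its values. Model \eqref{model} differs through the unknown frequency $\eta$. The theorem of \citet{BB} is the only identifiability result for it that we know of. It follows from Theorem~\ref{thm:best}(c) below.

\medskip\noindent
\textbf{Analytic models:} \citet{Sontag} proved that an identifiable analytic family with $d$ parameters is identified by almost every list of $2d+1$ inputs. Extensions are given by \citet{Amir} and \citet[Theorem~2.6]{Alberti}. For \eqref{model} these theorems give $15$ points, or $9$ if each component is treated separately. Their dimension count, applied to the five-dimensional set of triples $(\eta,\eta',N)$, would also give the qualitative fact that six generic points suffice. It does not show that fewer points fail, and it gives no rate of stability. We do not use these theorems.

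\medskip\noindent
\textbf{Methods:} The norm argument in Theorem~\ref{thm:best}(c) is the classical one of \citet{Perron}. Moment bounds combined with the Borel--Cantelli lemma are standard in metric Diophantine approximation \citep{Harman}. The idea of controlling high frequencies by tangencies comes from the study of maximal functions along curves \citep{Bourgain,KW,Zahl}. The tangency estimate needed here is proved in Lemma~\ref{lem:tangent}.

We use three classical theorems. The first is \emph{invariance of domain}: a continuous injection between manifolds of equal dimension is open. The second is \emph{Bohr's recurrence theorem}: for any reals $x_j$ and any $\eps>0$, the set $\{h\in\R:\max_j\|hx_j\|<\eps\}$ has bounded gaps. The third is \emph{Kronecker's theorem}: if $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$, then every half-line $\{(hx_j)_j:h>h_0\}$ is dense modulo $2\pi$.

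\section{Identifiability on a Chosen Design}\label{sec:best}

At $x=0$ the index $t$ does not depend on $\eta$. Three such points fix $m$, and further points can then be spent on $\eta$. For $n\ge5$ let $D_n^*$ consist of
\[
(0,0),\quad(0,\tfrac{2\pi}3),\quad(0,\tfrac{4\pi}3),\qquad\text{and}\qquad(2^{i/(n-3)},0),\quad i=0,\dots,n-4.
\]
In $D_5^*$ the last two points are $(1,0)$ and $(\sqrt2,0)$. The next theorem shows that no design does better, in size or in order of stability.

\begin{theorem}\label{thm:best}
Let $\mathcal C$ be a window.
\begin{enumerate}
\item[(a)] No design with $n\le4$ is identifying, even if $m$ is restricted to $\mathcal C$.
\item[(b)] For every design $D$ with $n\ge5$, we have $\kappa_D(H)\lesssim H^{-1/(n-4)}$ as $H\to\infty$.
\item[(c)] For $n\ge5$ and $H\ge1$, we have $\kappa_{D_n^*}(H)\gtrsim H^{-1/(n-4)}$. In particular, $D_n^*$ is identifying.
\end{enumerate}
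The constants may depend on the design and on $\mathcal C$.
\end{theorem}
\begin{proof}
Fix $m_0$ interior to $\mathcal C$, and an open neighbourhood $\mathcal N$ of $\id\in\mathcal G$ with $m_0\circ\mathcal N\subset\mathcal C$. Put
\[
\mathbf t(\eta)=(e^{i(\eta x_j-y_j)})_{j\le n},\qquad \mathcal E(\eta,N)=(N(t_j(\eta)))_{j\le n}\in\Omega^n .
\]
Then $F_D(\eta,m_0\circ N)$ is a Lipschitz function of $\mathcal E(\eta,N)$.

(a) By adding points we may assume $n=4$. If $F_D$ were injective for $m\in\mathcal C$, then $\mathcal E$ would be injective on the four-dimensional manifold $(\frac32,\infty)\times\mathcal N$. By invariance of domain, $\mathcal E((\frac32,\frac52)\times\mathcal N)$ would be a neighbourhood of $\mathbf t(2)$ in $\Omega^4$. By recurrence it would contain $\mathbf t(\eta)=\mathcal E(\eta,\id)$ for some $\eta>3$. This contradicts injectivity.

(b) If $\mathcal E$ is not an immersion at $(2,\id)$, then $\kappa_D(H)=0$ for $H\ge3$. So suppose that it is. The map $(s,N)\mapsto\mathcal E(\eta+s,N)$ depends on $\eta$ only through $\mathbf t(\eta)$, and it does so smoothly. Hence there is a neighbourhood $\mathcal O\subset(-\frac12,\frac12)\times\mathcal N$ of $(0,\id)$ on which this map is uniformly bi-Lipschitz for all $\eta$ with $\mathbf t(\eta)$ close enough to $\mathbf t(2)$. By recurrence, $[2,H-1]$ contains $\gtrsim H$ such values $\eta$ at mutual distance at least $2$.

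Each of them gives a four-dimensional patch in $\Omega^n$ whose $\delta$-neighbourhood has volume $\gtrsim\delta^{n-4}$. For $\delta=CH^{-1/(n-4)}$ with $C$ large, two of these neighbourhoods meet. This gives two parameters in $\Theta(H,\mathcal C)$ with $|\eta-\eta'|\ge1$ and $|F_D(\bxi)-F_D(\bxi')|\lesssim\delta$.

(c) Let $\delta=|F_{D_n^*}(\bxi)-F_{D_n^*}(\bxi')|$. Evaluation at three distinct points of $\Omega$ is an injective immersion of $\mathcal G$, so it is bi-Lipschitz on compact sets. The first three design points therefore give $|m-m'|\lesssim\delta$. Put $\ell=n-3$, $\vartheta=2^{1/\ell}$ and $h=\eta-\eta'$. The remaining points give
\[
\eps:=\max_{0\le i<\ell}\|h\vartheta^i\|\lesssim\delta .
\]
If $|h|\le1$, then $|h|\le\eps$ and we are done. If $|h|>1$, it suffices to show $\eps\gtrsim|h|^{-1/(\ell-1)}$, and we may assume $\eps<1$.

Choose integers $k_i$ with $|h\vartheta^i-2\pi k_i|\le\eps$. Then $k_0\ne0$. Since $\vartheta$ has degree $\ell$, the algebraic integer $\sum_ik_i\vartheta^{\ell-1-i}$ is nonzero. Its conjugates, indexed by the $\ell$-th roots of unity $\omega$, are
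\[
\sum_ik_i(\omega\vartheta)^{\ell-1-i}=\frac{h\vartheta^{\ell-1}}{2\pi}\sum_{i=0}^{\ell-1}\omega^{i}+O(\eps).
\]
This is $O(|h|)$ for $\omega=1$ and $O(\eps)$ otherwise. The product of the conjugates is a nonzero integer, so $1\lesssim|h|\eps^{\ell-1}$.
\end{proof}

\section{Identifiability on a Random Design}\label{sec:random}

\subsection{Thresholds and Stability}

Observed covariates cannot be placed at will. Aliasing curves have five parameters, which suggests that one of them passes through five typical points. This is true under an explicit condition that holds almost everywhere.

\begin{theorem}\label{thm:five}
Let $n=5$, and let $x_1,\dots,x_5$ be linearly independent over $\mathbb Q$. For every choice of $y_1,\dots,y_5$ the design is not identifying, even if $m$ is restricted to a given window.
\end{theorem}
\begin{proof}
Take $r^0,\rho_0$ from Lemma~\ref{lem:alias}, and $u^0$ from Lemma~\ref{lem:nondeg} with $x_j^0=x_j$. For $u\in\R^5$ near $u^0$ consider
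\[
\Psi_u(\nu,\phi,h,\theta,r)=\big(\nu x_j+\phi+\Phi(u_j+hx_j+\theta,r)\big)_{j\le5}.
\]
By Lemma~\ref{lem:nondeg}(i), $\Psi_{u^0}$ has invertible derivative at $a^0=(0,0,0,0,r^0)$. Let $\mathcal B$ be a small ball about $a^0$, of radius less than $\min(\rho_0,1)$. By the implicit function theorem, $\Psi_u(\mathcal B)$ contains a fixed neighbourhood $\mathcal O$ of $\Psi_{u^0}(a^0)$ for all $u$ near $u^0$.

By Kronecker's theorem, choose $h_0>2$ with $(h_0x_j)_j$ congruent modulo $2\pi$ to such a $u$. Then choose $\nu_0>h_0+4$ with $(y_j-\nu_0x_j)_j\in\mathcal O$ modulo $2\pi$. We obtain $a\in\mathcal B+(\nu_0,0,h_0,0,0)$ with $y_j\equiv Y_a(x_j)$ for all $j$. The two frequencies $\nu\pm h$ of this $a$ are distinct and exceed $1$. Now apply Lemma~\ref{lem:alias} with $\delta=0$.
\end{proof}

With a sixth point the model becomes identifiable, and the decay exponent can be found exactly.

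\begin{theorem}\label{thm:random}
Let $n\ge6$. Almost every design $D$ is identifying and satisfies, for every window,
\[
\lim_{H\to\infty}\frac{\log\kappa_D(H)}{\log H}=-\frac{2}{n-5}.
\]
\end{theorem}

The two halves of the theorem are proved in the next two subsections.

\subsection{Lower Bound for the Stability Constant}

\begin{proposition}\label{prop:lower}
Let $n\ge6$ and $\tau>2/(n-5)$. For almost every $D$ and every window, $\kappa_D(H)\gtrsim H^{-\tau}$ for all $H\ge1$.
\end{proposition}
\begin{proof}
\textbf{Step 1: A linear problem.} For $h\ge0$ put $h_*=\min(1,h)$. For $e$ in the unit sphere $S^3\subset\R^4$ put
\[
g(x)=e_1\cos hx+e_2\frac{\sin hx}{h_*},\qquad G_{\nu,h,e}(x,y)=g(x)+e_3\cos\alpha+e_4\sin\alpha .
\]
Here $\alpha=\nu x-y$, and $\sin(hx)/h_*$ means $x$ when $h=0$. The function $G$ is Lipschitz in $(\nu,h,e)$ with an absolute constant. Define
\[
s_D(H)=\inf\big\{\max_j|G_{\nu,h,e}(x_j,y_j)|:\ |\nu|\le H,\ 0\le h\le H,\ e\in S^3\big\}.
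\]
We claim that $\kappa_D(H)\gtrsim s_D(H)$. Take two parameters in $\Theta(H,\mathcal C)$ with $\eta=\nu+h\ge\eta'=\nu-h$. For $i=1$ or $2$, write $(M_i')^{-1}\circ M_i=N_{A,B}$ with $|A|^2+|B|^2=1$. By \eqref{identity},
\[
|M_i(t_+)-M_i'(t_-)|\gtrsim|\Im(Ae^{ihx}+Be^{-i\alpha})|.
\]
The imaginary part is $G_{\nu,h,v}(x,y)$ for the unnormalized vector $v=(\Im A,\,h_*\Re A,\,\Im B,\,-\Re B)$. The length of $v$ is at least $h_*$. It is also at least $((\Im A)^2+|B|^2)^{1/2}$, which on a window is bounded below by a constant times the distance between $M_i$ and $M_i'$. Taking the maximum over $i$ proves the claim.

\textbf{Step 2: A small-ball estimate.} Let $(x,y)$ be uniform on $[0,2\pi)^2$, so that $\alpha$ is uniform modulo $2\pi$ and independent of $x$. Put
\[
e_0=(e_3^2+e_4^2)^{1/2},\qquad\Delta=|e_1^2-e_0^2|+|e_2|+h_*^2\le3 .
\]
We show that, for each $\eps\in(0,1)$ and all small $\delta$,
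\begin{equation}\label{smallball}
\Prob(|G|\le\delta)\lesssim\delta^{1-\eps}(\Delta+\delta)^{-1/2}.
\end{equation}
If $h\ge1$, the density of $hx$ modulo $2\pi$ is at most twice the uniform density, so this case reduces to $h=1$. Assume then that $h\le1$, and put $Q=g^2-e_0^2$. We have
\begin{equation}\label{conditional}
\Prob(|G|\le\delta\mid x)\lesssim\min\Big\{\Big(\frac{\delta}{e_0+\delta}\Big)^{1/2},\ \frac{\delta}{|Q(x)|^{1/2}}\Big\}.
\end{equation}
The first bound holds because the extrema of the sine are nondegenerate. It implies the second when $\big||g|-e_0\big|\le2\delta$. When $|g|>e_0+2\delta$ the probability is zero. When $|g|<e_0-2\delta$, the second bound follows from the density $\pi^{-1}(e_0^2-s^2)^{-1/2}$ of $e_0\sin\alpha$.

If $\Delta\le\delta$, then $e_0\ge\frac12$, and the first bound gives \eqref{smallball}. Suppose $\Delta>\delta$, and put
\[
[Q]=|Q(0)|+|Q'(0)|+|Q''(0)|=|e_1^2-e_0^2|+2|e_1e_2|+2|e_2^2-h^2e_1^2|.
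\]
Then $[Q]\gtrsim\Delta$. This is clear if $[Q]>\frac18$. Otherwise $1\le3e_1^2+2[Q]$ gives $e_1^2\ge\frac14$, and hence $|e_2|+h^2\lesssim[Q]$.

Since $Q'''+4h^2Q'=0$, we have $|Q|+|Q'|+|Q''|\asymp[Q]$ and $|Q'''|\lesssim[Q]$ throughout $[0,2\pi]$. So this interval splits into boundedly many pieces, on each of which one of $|Q|,|Q'|,|Q''|$ is $\gtrsim[Q]$. It follows that $\Prob(|Q|\le s[Q])\lesssim\sqrt s$ for all $s>0$, and therefore $\E|Q|^{-(1-\eps)/2}\lesssim\Delta^{-(1-\eps)/2}$. A probability is at most its own $(1-\eps)$-th power, so the second bound in \eqref{conditional} now gives \eqref{smallball}.

\textbf{Step 3: A union bound.} Take a product of $\delta$-nets in $\nu$, $h$ and $e$. If $s_D(H)\le\delta$, then some net point has $|G(x_j,y_j)|\lesssim\delta$ for all $j$.

There are $O(H^2\delta^{-5})$ net points with $h\ge1$, and for these $\Delta\ge1$. For $h\le1$ and $L\ge\delta$, the condition $\Delta\le L$ forces $h\le\sqrt L$ and puts $e$ within $O(L)$ of the two circles $\{e_2=0,\ e_1^2=e_0^2\}$. So it holds for $O(H\delta^{-5}L^{5/2})$ net points. Apply \eqref{smallball} to the $n$ independent design points and sum over dyadic $L\ge\delta$. Since $n\ge6$, this gives
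\[
\Prob(s_D(H)\le\delta)\lesssim\delta^{-n\eps}\big(H^2\delta^{n-5}+H\delta^{(n-5)/2}\big).
\]
For $\delta=H^{-\tau}$ and small $\eps$, the right side is summable over $H=2,4,8,\dots$. The Borel--Cantelli lemma and the monotonicity of $s_D$ give $s_D(H)\gtrsim H^{-\tau}$ for all $H\ge1$, almost surely.
\end{proof}

\subsection{Upper Bound for the Stability Constant}

We must now find an aliasing curve that passes close to all $n$ design points.

\begin{proposition}\label{prop:upper}
Let $n\ge6$, $0<\tau<2/(n-5)$, $r^0\ge4$ and $\rho_0>0$. For almost every design and all large $H\in\{2,4,8,\dots\}$, there is $a$ with $|\bs(a)-\bs^0|\le\rho_0$, $|\theta|\le\rho_0$, and $\|y_j-Y_a(x_j)\|\le H^{-\tau}$ for all $j$.
\end{proposition}

The proof is a variance estimate. We first fix its setting and prove the geometric estimate on which it rests.

\medskip\noindent
\textbf{Setting:} Fix $X^0\in(0,2\pi)^n$ with distinct coordinates, and take $u^0$ from Lemma~\ref{lem:nondeg}. Fix $\rho\le\rho_0$, small in terms of $X^0$, $u^0$ and $r^0$. Let $U$ be the cube of radius $\rho$ about $X^0$, and let $I_j$ be the arc of radius $\rho$ about $u_j^0$. We write $2I_j$ for the arc of radius $2\rho$. Let
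\[
\mathcal A=\{a:\ |\bs(a)-\bs^0|\le\rho,\ |\phi|\le\rho,\ |\theta|\le\rho\}.
\]
Put $\gamma=1/(4n)$ and fix a small $\eps\in(0,\gamma/4)$. Constants may depend on all these data, but not on $H$, which is large.

Call $X^*\in U$ \emph{good} if the following two conditions hold.
\begin{enumerate}
\item[(G1)] $|k\cdot X^*|\ge H^{-1/2}$ for all $k\in\Z^n$ with $0<|k|\le H^\gamma$.
\item[(G2)] Whenever $L,s_1,\dots,s_n\in[H^{-2},H^2]$ are integer powers of $2$, the set
\[
\{(h,\theta):\ 1\le|h|\le L,\ |\theta|\le1,\ \|hx_j^*+\theta\|\le s_j\text{ for all }j\}
\]
has area at most $H^\eps L\prod_js_j$.
\end{enumerate}
Condition (G1) fails on a set of measure $O(H^{n\gamma-1/2})=O(H^{-1/4})$. The area in (G2), integrated over $X^*$, is $O(L\prod_js_j)$. By Markov's inequality and a union bound, the points of $U$ that are not good have measure $O(H^{-\eps/2})$.

Fix a good $X^*$ and put $x_j=x_j^*+\zeta_j/H$, with $\zeta\in[-1,1]^n$. For $a,b\in\mathcal A$ put
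\[
u_j(a)=hx_j+\theta,\qquad\psi_j(\zeta_j)=Y_b(x_j)-Y_a(x_j).
\]
Where $u_j(a),u_j(b)\in2I_j$, all derivatives of $\psi_j$ of positive order are uniformly bounded. Let $C_0\ge2$ be a bound for $|\psi_j'|$ there. We say that $b$ is \emph{tangent to $a$ at $j$}, with tolerance $\sigma_j$, if
\begin{equation}\label{tangent}
u_j(a),u_j(b)\in I_j,\qquad\|\psi_j(\zeta_j)\|\le\sigma_j^2,\qquad|\psi_j'(\zeta_j)|\le\sigma_j .
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $H^{-1}\lesssim\sigma=\sigma_1\le\dots\le\sigma_n\le C_0$, with $\sigma_6\lesssim\sigma\lesssim H^{-\gamma/4}$. For each $a\in\mathcal A$, the set of $(b,\zeta)\in\mathcal A\times[-1,1]^n$ satisfying \eqref{tangent} for all $j$ has Lebesgue measure
\[
\lesssim\sigma^{10}\,\Pi^2\log H,\qquad\text{where}\quad\Pi=1+H^{1+\eps}\sigma^2\prod_{j\ge7}\sigma_j .
\]
The same holds after any relabelling of the design points.
\end{lemma}
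\begin{proof}
Partition the range of $\bs(b)$ into cubes $S$ of side comparable to $\sigma$. Fix one, with centre $\bs_S$, and put $v=\bs_S-\bs(a)$ and $d_S=|v|+\sigma$. By Lemma~\ref{lem:nondeg}(ii) there is $c_1>0$, independent of $v$ and $\rho$, such that $|L_j\cdot v|<c_1|v|$ for at most two indices $j$. Choose a set $T\subset\{1,\dots,5\}$ of three indices with $|L_j\cdot v|\ge c_1|v|$. Fix $\zeta_j$ for all $j\notin T$.

\emph{Step 1. The points $b$ with $\bs(b)\in S$ that are tangent to $a$ at all $j\notin T$ can be split into $O(\Pi^2)$ sets $\mathcal B$ of diameter $O(\sigma)$.}

Let $b,\tilde b$ be two such points, and denote differences of their coordinates by $\Delta\nu,\Delta\phi,\Delta h,\Delta\theta,\Delta r$. Then $|\Delta\nu|+|\Delta h|\lesssim\sigma H$ and $|\Delta r|\lesssim\sigma$. For $j\notin T$, their rescaled slopes $\lambda+\mu\Phi_u(u_j,r)$ differ by at most $2\sigma_j$. Since $|\Phi_{uu}|\gtrsim1$ on $I_j$, we get $\|u_j(b)-u_j(\tilde b)\|\lesssim\sigma_j$. The condition on $\|\psi_j\|$ then gives $\|x_j\Delta\nu+\Delta\phi\|\lesssim\sigma_j$. Replacing $x_j$ by $x_j^*$ costs $O(\sigma)$, so
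\[
\|x_j^*\Delta h+\Delta\theta\|\lesssim\sigma_j,\qquad\|x_j^*\Delta\nu+\Delta\phi\|\lesssim\sigma_j\qquad(j\notin T).
\]
Keep $\tilde b$ fixed, and consider the $\sigma$-neighbourhood of the set of all $(\Delta h,\Delta\theta)$. Its points satisfy the same inequalities, with larger constants. Exactly three indices $j\le6$ lie outside $T$. So by (G2), with $s_j=4$ for $j\in T$, the part with $|\Delta h|\ge1$ has area
\[
\lesssim H^\eps\cdot\sigma H\cdot\sigma^3\prod_{j\ge7}\sigma_j .
\]
The part with $|\Delta h|<1$ has area $O(\sigma^2)$, as one sees from two of these three indices, since their $x_j^*$ are separated. The total area is $O(\sigma^2\Pi)$, so the set of all $(\Delta h,\Delta\theta)$ is covered by $O(\Pi)$ balls of radius $2\sigma$. The same argument applies to $(\Delta\nu,\Delta\phi)$. This proves Step 1.

\emph{Step 2. For each $\mathcal B$ and $j\in T$, the set of $\zeta_j$ at which some $b\in\mathcal B$ is tangent to $a$ has measure $O(\sigma/d_S)$.}

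We may assume that $d_S/\sigma$ exceeds a large constant. Fix $b_0\in\mathcal B$, and let $\psi$ be the function $\psi_j$ for the pair $(a,b_0)$. The set $\mathcal I$ of $\zeta_j\in[-1,1]$ with $u_j(a),u_j(b_0)\in2I_j$ is an interval, because each phase is affine in $\zeta_j$ and moves by less than $1$. Since $\mathcal B$ has diameter $O(\sigma)$, every $\zeta_j$ in question lies in $\mathcal I$ and satisfies $|\psi'(\zeta_j)|\le C\sigma$.

At any point of $\mathcal I$ with $|\psi'|\le C\sigma$, the two rescaled slopes differ by at most $C\sigma$. So \eqref{Gamma} gives
\[
\psi''=L_j\cdot v+O(\rho|v|)+O(\sigma),
\]
where the constant in $O(\rho|v|)$ does not depend on $\rho$. As $\rho$ is small, $\psi''$ has one fixed sign and size $\gtrsim d_S$ at all such points. Thus $\psi'$ can cross $[-C\sigma,C\sigma]$ in only one direction, and it does so at speed $\gtrsim d_S$. This proves Step 2.

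\emph{Step 3. For each fixed $\zeta$, the set of $b\in\mathcal B$ that are tangent to $a$ at $j=1,\dots,5$ has measure $O(\sigma^{10})$.}

For two such points $b,\tilde b$ and $j\le5$, the mean value theorem gives
\[
Y_b(x_j)-Y_{\tilde b}(x_j)=V_j\cdot(b-\tilde b)+O(\rho|b-\tilde b|),
\]
with a constant independent of $\rho$. This number is $O(\sigma)$, and it lies within $2\sigma_j^2$ of $2\pi\Z$. Hence it is $O(\sigma^2)$. Lemma~\ref{lem:nondeg}(i) now gives $|b-\tilde b|\lesssim\sigma^2$, which proves Step 3.

By Fubini's theorem, the cube $S$ contributes $O(\Pi^2(\sigma/d_S)^3\sigma^{10})$ to the measure. The cubes form a three-dimensional grid, so $\sum_S(\sigma/d_S)^3\lesssim\log H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Countably many open cubes $U'$, each concentric with some $U$ as above and half as large, cover almost all $X=(x_j)_j$. So it suffices to treat $X\in U'$.

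Let $\chi$ be a smooth probability density supported in $[-1,1]$. Choose $a\in\mathcal A$ at random, with $\nu/H-\frac12$, $\phi$, $h/H-\frac14$, $\theta$ and $r-r^0$ independent and of density $\rho^{-1}\chi(\cdot/\rho)$. The density of $a$ and each of its derivatives are $O(H^{-2})$. Let $W_j\ge0$ be smooth and $2\pi$-periodic, with mean $1$ and support in $I_j$. Put $\delta=H^{-\tau}$ and $\chi_\delta(y)=\sum_{l\in\Z}\hat\chi(\delta l)e^{ily}$. By Poisson summation, $\chi_\delta$ is supported in $\{\|y\|\le\delta\}$. Define
\[
Z(X,y)=\E_a\prod_jW_j(u_j(a))\,\chi_\delta(y_j-Y_a(x_j)).
\]
If $Z(X,y)\ne0$, the required $a$ exists. The $k$-th Fourier coefficient of $Z$ in $y$ is $\Lambda(X,k)\prod_j\hat\chi(\delta k_j)$, where
\[
\Lambda(X,k)=\E_a\prod_jW_j(u_j(a))\,e^{-ik_jY_a(x_j)}.
\]
Call a quantity \emph{negligible} if it is $O(H^{-J})$ for every $J$. Put $K_*=H^{\tau+\eps}$, and take $\eps$ so small that $K_*\le H^2$. For uniform $y$, Parseval's identity and the decay of $\hat\chi$ give
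\begin{equation}\label{parseval}
\Prob_y(Z=0)\le\E_y|Z-1|^2\le|\Lambda(X,0)-1|^2+\sum_{0<|k|\le K_*}|\Lambda(X,k)|^2+\text{negligible}.
\end{equation}
We estimate the mean of the right side for $X=X^*+\zeta/H$, where $X^*$ is good and the $\zeta_j$ are independent with density $\chi$.

\textbf{Low frequencies.} For $0<|k|\le H^\gamma$, condition (G1) gives $H|k\cdot X|\gtrsim H^{1/2}$. The variable $\nu$ enters $\Lambda(X,k)$ only through the factor $\E e^{-i\nu k\cdot X}$, which is then negligible. For $k=0$, expand the $W_j$ in Fourier series. The constant term is $1$. The terms with frequency $0<|l|\le H^\gamma$ contain the negligible factor $\E e^{ih\,l\cdot X}$. The other terms have a negligible sum because the $W_j$ are smooth. So $\Lambda(X,0)-1$ is negligible.

\textbf{Dyadic blocks.} Take a standard smooth partition of unity $1=\sum_{K=1,2,4,\dots}\omega_K$ on $\R$. Here $\omega_K\ge0$, the function $\omega_1$ is supported in $[-2,2]$, and for $K\ge2$ we have $\omega_K=\omega(\cdot/K)$ with $\omega$ supported in $\{\frac12\le|l|\le2\}$. It remains to bound $O(\log^nH)$ sums
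\[
\mathcal V=\sum_k\prod_j\omega_{K_j}(k_j)\ \E_\zeta|\Lambda(X,k)|^2 .
\]
After relabelling, $K:=K_1\ge\dots\ge K_n$ and $H^\gamma/2\le K\le2K_*$.

Suppose first that $K_6\le c_2K$, for a small constant $c_2$. By Lemma~\ref{lem:nondeg}(i), the phase $\sum_jk_jY_a(x_j)$ has gradient of size $\gtrsim K$ in $a$ on the support of the integrand. All its derivatives of positive order are $O(K)$. Repeated integration by parts in $a$ shows that $\mathcal V$ is negligible.

\textbf{Reduction to tangencies.} Suppose now that $K_6>c_2K$. With $b$ an independent copy of $a$, we have $\mathcal V=\E_{a,b}\prod_jR_j$, where
\[
R_j=\sum_{l\in\Z}\omega_{K_j}(l)\int\chi(\zeta_j)\,W_j(u_j(a))\,W_j(u_j(b))\,e^{il\psi_j(\zeta_j)}\,d\zeta_j .
\]
Put $\sigma_j=\min(C_0,H^\eps K_j^{-1/2})$. We claim that
\begin{equation}\label{Rj}
|R_j|\lesssim K_j\operatorname{meas}\{\zeta_j\in[-1,1]:\eqref{tangent}\text{ holds}\}+\text{negligible}.
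\end{equation}
If $\sigma_j=C_0$, the last two conditions in \eqref{tangent} are automatic and the claim is trivial. Otherwise $K_j\ge2$, so $|l|\asymp K_j$. Split the integral with a smooth cutoff in $\psi_j'/\sigma_j$. On the part where $|\psi_j'|\ge\sigma_j/2$, each integration by parts gains a factor $O((K_j\sigma_j^2)^{-1})=O(H^{-2\eps})$, so this part is negligible. On the part where $|\psi_j'|\le\sigma_j$, sum over $l$ first and use
\[
\Big|\sum_l\omega_{K_j}(l)e^{il\psi}\Big|\lesssim K_j(1+K_j\|\psi\|)^{-J}\qquad\text{for every }J.
\]
This kernel is negligible unless $\|\psi_j\|\le H^{2\eps}/K_j=\sigma_j^2$. The claim follows.

The tolerances $\sigma_j$ satisfy the hypotheses of Lemma~\ref{lem:tangent}, and $b$ has density $O(H^{-2})$. So \eqref{Rj} and the lemma give, with $C$ depending only on $n$,
\begin{align*}
\mathcal V&\lesssim H^{C\eps}\,H^{-2}\Big(\prod_jK_j\Big)K^{-5}\Big(1+H^2K^{-2}\prod_{j\ge7}K_j^{-1}\Big)\\
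&\le H^{C\eps}\big(K^{n-5}H^{-2}+K^{-1}\big).
\end{align*}

\textbf{Conclusion.} We have $H^\gamma/2\le K\le2H^{\tau+\eps}$ and $\tau(n-5)<2$. So if $\eps$ is small enough, the mean of \eqref{parseval} over $\zeta$ is $O(H^{-\eps})$, uniformly over good $X^*$. Put $\mathsf p(X)=\Prob_y(Z(X,y)=0)$. Using the bound on the measure of the points that are not good, we get
\[
\int_{U'}\mathsf p(X)\,dX\le\int_U\E_\zeta\,\mathsf p(X^*+\zeta/H)\,dX^*\lesssim H^{-\eps/2}.
\]
This is summable over $H=2,4,8,\dots$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Apply both propositions for all admissible rational $\tau$, integer $r^0$ and rational $\rho_0$, and discard the union of the exceptional null sets. Proposition~\ref{prop:lower} shows that $D$ is identifying and that the lower limit is at least $-2/(n-5)$.

Given a window, take $r^0$ and $\rho_0\le\frac1{20}$ from Lemma~\ref{lem:alias}. Let $\tau<2/(n-5)$. For all large dyadic $H$, that lemma and Proposition~\ref{prop:upper} give $\bxi,\bxi'\in\Theta(H,\mathcal C)$ with
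\begin{equation}\label{pair}
|\eta-\eta'|\ge\tfrac25H,\qquad|F_D(\bxi)-F_D(\bxi')|\lesssim H^{-\tau}.
\end{equation}
Indeed, $\eta=\nu+h$ and $\eta'=\nu-h$ lie in $[\frac3{20}H,\frac{17}{20}H]$. Since $\kappa_D$ is nonincreasing in $H$, the upper limit is at most $-2/(n-5)$.
\end{proof}

\subsection{Recovery under Bounded Angular Errors}

The exponent in Theorem~\ref{thm:random} is the exact limit of tolerance to bounded errors.

\begin{corollary}
Let $n\ge6$ and fix a window. The following holds for almost every design as $H\to\infty$. Suppose the true parameter lies in $\Theta(H,\mathcal C)$, and each response is observed with an arbitrary angular error of size at most $H^{-\tau}$.
\begin{enumerate}
\item[(a)] If $\tau>2/(n-5)$, every parameter in $\Theta(H,\mathcal C)$ that fits the data within this tolerance is within $H^{2/(n-5)-\tau+o(1)}$ of the true one.
\item[(b)] If $\tau<2/(n-5)$, every estimator of $\eta$ is wrong by at least $H/10$ for some true parameter and some admissible errors.
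\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Definition~\ref{def} and Theorem~\ref{thm:random}. For (b), use \eqref{pair} at the dyadic scale in $(H/2,H]$, with an exponent slightly larger than $\tau$. The two parameters can produce the same data, and their values of $\eta$ differ by at least $H/5$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

The torus-to-torus model of \citet{BB} is identified by five well-chosen covariate points or by six random ones, and neither number can be lowered. The statements about random designs hold with probability one whenever the covariates have a joint density. This includes independent draws from von Mises or wrapped Cauchy laws. The negative results hold in every window, so they are not caused by M\"obius parameters approaching $|\beta_1|=1$ or $|\gamma_1|=1$.

Identifiability does not remove the need to bound the interaction parameter. On every fixed design the stability constant tends to zero as $H$ grows. For random designs it does so with exponent $2/(n-5)$, which is more than twice the optimal exponent $1/(n-4)$.

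Three questions are not settled here. We do not classify all identifying five-point designs, we do not determine the factor $H^{o(1)}$ in Theorem~\ref{thm:random}, and we do not derive rates for estimators under random angular errors.

\end{document}
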